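# Repeated Information Leakage Games: Finite Memory Can Fail, and Whether It Does Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information leakage games of Alvim, Chatzikokolakis, Kawamoto and Palamidessi, a defender protects a secret by a hidden choice among finitely many channels. We study these games when the system is run repeatedly on one secret. Utility is posterior vulnerability, and the defender's choices depend neither on the secret nor on the play. For every bound on the defender's memory we prove that an equilibrium exists and characterize its value.

We then show that finite memory can fail completely. For every $\eta>0$ there is a finite game in which an unrestricted defender keeps the probability of guessing the secret at most $\eta$ forever. Yet for large $n$, every defender with $o(\log n)$ bits of memory loses the secret within $n$ runs with probability at least $1-\eta$. The order $\log n$ is tight.

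Our main theorem turns a system of polynomial and exponential constraints over $[0,1]$ into a game. An unrestricted defender is safe exactly when the system has a real solution, and a finite-memory defender is safe exactly when it has a rational one. Consequently, no algorithm approximates the best Bayes vulnerability achievable with finite memory within any additive constant below $1/2$, even for games of bounded size. We leave open whether the unrestricted value is computable.

## 1 Introduction

A system that handles a secret is rarely run only once. A key encrypts many messages, and a device reports on the same user every day. Noise that protects a single run may then be worthless, because the attacker can average it away.

Alvim, Chatzikokolakis, Kawamoto and Palamidessi [1] model a single run as a zero-sum game, called a *QIF-game* after the theory of quantitative information flow. The two players jointly select a channel, and the attacker's utility is the vulnerability of the secret after he sees the output. He does not see the defender's choice, which makes the utility convex rather than linear in her strategy. They prove that equilibria exist and compute optimal defenses by convex optimization. The first problem they leave for future work is the extension to repeated observations, where both players may change the channel at every run.

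We take up this problem. To resist averaging, the defender must correlate her choices, so she must remember something from one run to the next. This raises two questions. How much must she remember? And can a good defense still be computed?

The game is finite and its channels have no state. One would therefore expect enough finite memory to come arbitrarily close to the optimum, and a fine enough discretization to find such a defense. Both expectations are false, by the largest possible margin.

### 1.1 Contributions

Throughout, the defender's sequence of choices is hidden, is independent of the secret, and does not react to the outputs or to the attacker.

- **Equilibria.** For every continuous convex vulnerability and every memory bound, the repeated game has an equilibrium. The defender draws one mixed strategy at random and keeps it forever. Her memory bound becomes a bound on the entropy of that draw (Theorem 4).
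- **The memory needed for $n$ runs.** In every game, $O(\log n)$ bits hold the attacker to the unrestricted long-run value plus $o(1)$. In some games $\Omega(\log n)$ bits are necessary, and with fewer the Bayes vulnerability rises from $\eta$ to $1-\eta$ (Theorem 5).
- **Arithmetic in leakage games.** The gap between unrestricted and finite memory encodes the gap between real and rational solvability of bounded polynomial and exponential constraints (Theorem 7).
- **Undecidability.** It is undecidable whether some finite-state defender keeps the Bayes vulnerability at most $\eta$, or every finite-memory defender lets it reach $1-\eta$. This holds for games of bounded size in which an unrestricted defender is known to achieve $\eta$ (Corollary 8).

The negative results need only a passive attacker, that is, one with a single action. Their priors are rational and not necessarily uniform.

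### 1.2 Related work

Sequential variants of leakage games, in which each player moves once, are studied in [2]. Without a strategic defender, repeated observation is well understood. Boreale and Pampaloni [3] show that the limiting leakage depends only on which secrets are indistinguishable, and Wu et al. [4] determine rates of convergence. Keeping a random choice in order to defeat averaging is the memoization idea of RAPPOR [5]. Theorem 4, which is in the spirit of de Finetti's theorem, shows that a form of memoization is always optimal in our model.

Our measure of memory is the predictive information of Bialek, Nemenman and Tishby [6]. Managoli and Prabhakaran [7] restrict the memory of the tester in adversarial hypothesis testing, whereas we restrict the party who hides. Epasto, Lyu and Manurangsi [8] prove space lower bounds for private streaming algorithms that must be accurate. Our defender has no input stream and no accuracy requirement.

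The closest undecidability results concern exact or threshold questions about systems with state. They cover trace refinement [9], total variation distance [10], and the minimization of bisimilarity distance by a scheduler [11]. Our channels are stateless, and our result excludes every nontrivial additive approximation.

Our constructions use equalities in distribution between linear forms. Ellenberg and Hardt [12] prove a local-to-global principle for such equalities when the forms satisfy a single linear relation. Lemma 13 is the classical paradox of two shears, which goes back to von Neumann and underlies Margulis's expanders [13]. Our gadgets resemble linearity tests, and Stade [14] likewise combines the additive and multiplicative groups of the reals to test polynomial constraints. A separation of finite from infinite strategies accompanied by undecidability also occurs in the refutation of the Aldous–Lyons conjecture [15], whose methods we do not use.

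We rely on two deep results, those of Matiyasevich [16] and of Bourgain and Gamburd [17]. We do not need the recently announced undecidability of Hilbert's tenth problem over $\mathbb Q$ [18].

### 1.3 Plan of the paper

Section 2 fixes notation. Section 3 defines repeated QIF-games and states the main results. Section 4 gives the constructions behind the negative results. Section 5 compares our games with standard ones, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

We write $\mathbb D\mathcal X$ for the set of distributions on a finite set $\mathcal X$. Logarithms written $\log$ are in base 2.

### 2.1 Vulnerability and information

A *vulnerability* is a continuous convex function $\mathbb V:\mathbb D\mathcal X\to\mathbb R$. For a secret $X$ and an observation $Z$, the *posterior vulnerability* is $\mathbb V[X\mid Z]=\mathbb E\,\mathbb V(p_{X\mid Z})$. For *Bayes vulnerability*, $\mathbb V(p)=\max_x p(x)$, this is the best probability of guessing $X$ from $Z$.

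We use three standard facts.

- **(F1)** Processing $Z$ cannot increase $\mathbb V[X\mid Z]$.
- **(F2)** For variables in compact subsets of Euclidean space, $\mathbb V[X\mid Z]$ and mutual information are lower semicontinuous under convergence in law.
- **(F3)** $\mathbb V[X\mid Z]$ is uniformly continuous in the law of $(X,Z)$ for total variation distance, with a modulus depending only on $\mathbb V$.

For mutual information, see [19]. For vulnerability, approximate $\mathbb V$ uniformly by a maximum of finitely many linear functions. Then $\mathbb V[X\mid Z]$ becomes a supremum of expected gains over randomized decision rules, and continuous rules suffice. All three facts follow.

The entropy $H(\mu)$ of a probability measure is taken to be infinite unless $\mu$ is concentrated on a countable set. With this convention, $H(\mu)=I(Z;Z)$ whenever $Z$ has law $\mu$.

### 2.2 QIF-games

A QIF-game [1] has finite sets $\mathcal X$ of secrets, $\mathcal Y$ of outputs, $\mathcal D$ of defender's actions and $\mathcal A$ of attacker's actions. It also has a prior $\pi$, a vulnerability $\mathbb V$, and a channel $C_{da}$ from $\mathcal X$ to $\mathcal Y$ for each pair of actions. A hidden choice according to $\delta\in\mathbb D\mathcal D$ gives the channel $C_{\delta a}=\sum_d\delta(d)C_{da}$.

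## 3 Repeated QIF-games

### 3.1 Definition of repeated QIF-games

**Example 1.** Let the secret $x$ be a fair bit and the attacker be passive. The defender chooses $d\in\{0,1\}$, and the output is a bit with mean $(x+2d)/3$. If she plays $d=1$ independently with a known probability $p$, the frequency of ones tends to $(x+2p)/3$ and reveals $x$.

Suppose instead that she draws $p$ uniformly from $\{0,\frac12,1\}$ and keeps it. The limiting frequencies $\frac13$ and $\frac23$ are now equally likely under both secrets. The Bayes vulnerability never exceeds $\frac23$.

**Definition 2 (Repeated QIF-game).** The secret $X$ is drawn once from $\pi$. A *defender's strategy* $\sigma$ is the law of a sequence $d_1,d_2,\dots$ of actions, drawn independently of $X$. An *attacker's strategy* $\tau$ chooses each $a_t$, possibly at random, from his earlier actions and outputs. In run $t$ he observes an output drawn from $C_{d_ta_t}(X,\cdot)$ with fresh noise.

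Let $T_n$ consist of his first $n$ actions and outputs. His utilities are
$$\mathbb V_n(\sigma,\tau)=\mathbb V[X\mid T_n],\qquad \mathbb V_\infty(\sigma,\tau)=\sup_n\mathbb V_n(\sigma,\tau).$$

**Definition 3 (Memory).** The *memory* of $\sigma$ is
$$\operatorname{mem}(\sigma)=\sup_t I(d_1,\dots,d_t\,;\,d_{t+1},d_{t+2},\dots).$$
For $B\in[0,\infty]$ we put
$$v(B)=\inf_{\operatorname{mem}(\sigma)\le B}\ \sup_\tau\mathbb V_\infty(\sigma,\tau),\qquad v_{\rm fin}=\inf_{B<\infty}v(B).$$

A machine that carries one of $2^B$ states between runs has memory at most $B$. This remains true if it has a clock, fresh coins and unlimited computing power, so our lower bounds apply to all such machines.

### 3.2 Existence of Nash equilibrium for repeated QIF-games

The *profile* of a secret $x$ under $\delta$ is the vector $\Phi_x(\delta)=(C_{\delta a}(x,y))_{a,y}$. For a Borel probability measure $\mu$ on $\mathbb D\mathcal D$, let
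$$W(\mu)=\mathbb V[X\mid\Phi_X(\delta)],$$
where $\delta$ has law $\mu$ and is independent of $X$. The *memoized strategy* $\sigma_\mu$ draws $\delta$ from $\mu$ once, and then draws all actions independently from $\delta$. Let $\tau_u$ be the strategy that chooses independent uniform actions.

**Theorem 4 (Equilibrium for every memory bound).** For every QIF-game and every $B\in[0,\infty]$,
$$v(B)=\min\{W(\mu):H(\mu)\le B\}.$$
If $\mu^*$ attains this minimum, then for every $\tau$ and every $\sigma$ with memory at most $B$,
$$\mathbb V_\infty(\sigma_{\mu^*},\tau)\le v(B)\le\mathbb V_\infty(\sigma,\tau_u).$$

### 3.3 The memory needed by the defender

Finitely supported measures are dense, but $W$ is only lower semicontinuous. Rounding $\delta$ can destroy the exact coincidences between profiles that protect the secret. The next theorem shows that there may be no way to repair them.

Call a game *simple* if it uses Bayes vulnerability, its attacker is passive, and its prior and channels are rational. In a simple game we omit $\tau$.

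**Theorem 5 (Logarithmic memory).**

1. In every QIF-game there are strategies $\sigma_n$, with at most $(n^2+1)^{|\mathcal D|}$ states, such that $\sup_\tau\mathbb V_n(\sigma_n,\tau)\le v(\infty)+o(1)$.
2. For every $\eta\in(0,\frac12)$ there are a simple game with $v(\infty)\le\eta$ and a constant $\kappa>0$ with the following property. For all large $n$, every $\sigma$ with $\operatorname{mem}(\sigma)\le\kappa\log n$ has $\mathbb V_n(\sigma)\ge1-\eta$.

### 3.4 Computing optimal defenses for repeated QIF-games

**Definition 6 (Arithmetic system).** An *arithmetic system* has finitely many variables, ranging over $[0,1]$, and finitely many constraints of three kinds:

- linear equations and weak inequalities with rational coefficients;
- *products* $c=ab$;
- *powers* "$b=0$ or $c=b^a$".

**Theorem 7 (Real and rational solutions).** There is an algorithm that turns an arithmetic system $E$ and a rational $\eta\in(0,\frac12)$ into a simple game such that:

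1. If $E$ has a real solution, then $v(\infty)\le\eta$. Otherwise $v(\infty)\ge1-\eta$.
2. If $E$ has a rational solution, then some finite-state strategy has $\mathbb V_\infty(\sigma)\le\eta$. Otherwise $v_{\rm fin}\ge1-\eta$.

The sizes of $\mathcal X$, $\mathcal Y$ and $\mathcal D$ are bounded in terms of $\eta$ and the numbers of variables and constraints of $E$.

**Corollary 8 (Undecidability).** For every rational $\eta\in(0,\frac12)$ there is a computable sequence of simple games, with $|\mathcal X|,|\mathcal Y|,|\mathcal D|$ bounded and $v(\infty)\le\eta$, each satisfying one of the following:

- some finite-state strategy has $\mathbb V_\infty(\sigma)\le\eta$;
- every strategy with finite memory has $\mathbb V_\infty(\sigma)\ge1-\eta$.

It is undecidable which alternative holds. In particular, no algorithm approximates $v_{\rm fin}$ for simple games within any fixed additive error below $\frac12$.

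Theorem 7(1) also gives an obstacle to approximating $v(\infty)$. Write positive integers as $p_i=2^{k_i}c_i$ with $c_i\in(\frac12,1]$. The constraint $c_i=(\frac12)^{a_i}$ says that $\log p_i=k_i-a_i$. An approximation algorithm would therefore decide whether a given integer polynomial vanishes at $(\log p_1,\dots,\log p_m)$. To our knowledge, this is known to be decidable only under conjectures such as Schanuel's [20].

## 4 From constraints to QIF-games

From now on the attacker is passive, and the letter $a$ denotes a variable rather than an action.

### 4.1 Test systems

**Definition 9 (Test system).** A *test system* consists of:

- a nonempty polytope $P\subseteq[0,1]^N$ with rational vertices;
- finitely many *comparisons* $f_j\equiv g_j$, where $f_j,g_j:P\to\mathbb R^{\ell_j}$ are rational affine maps;
- some coordinates, called *coins*.

The comparisons and coins are the *tests*, and $r\ge1$ is their number.

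A *solution* is a random point $s\in P$ such that $f_j(s)$ and $g_j(s)$ have the same law for every $j$, and every coin is uniform on $\{0,1\}$.

A *$K$-refutation* is a family of *scores* $\psi_j:\mathbb R^{\ell_j}\to[-K,K]$, not necessarily measurable, such that
$$\sum_j\big[\psi_j(g_j(s))-\psi_j(f_j(s))\big]\ge1$$
for every $s\in P$ whose coins all lie in $\{0,1\}$.

### 4.2 The game of a test system

After rescaling both sides of each comparison by the same map, we may assume that they take values in $[0,1]^{\ell_j}$.

In the *basic game*, the secret $x$ consists of a uniform test $j$ and an independent uniform *side* $\xi\in\{0,1\}$. If $j$ is a coin and $\xi=0$, it also contains an extra fair bit. The *display* $\varphi_x(s)$ of a point $s\in P$ is given by the table.

| Test | Side 0 | Side 1 |
|---|---|---|
| comparison $f_j\equiv g_j$ | $f_j(s)$ | $g_j(s)$ |
| coin | the extra bit | that coordinate of $s$ |

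The defender's actions are the vertices of $P$. On action $d$, the channel outputs $j$, a uniform coordinate index $i$ of the display, and a bit with mean $\varphi_x(d)_i$. If $\delta$ has barycenter $s$, then the profile $\Phi_x(\delta)$ and the pair $(j,\varphi_x(s))$ determine each other.

The *array game* has $L$ rows and $M$ columns of *cells*. Each cell holds an independent secret of the basic game, and the whole array is the secret. An action selects one vertex per cell. The channel runs the basic channel independently in every cell. It also outputs the *relative sides* $\xi_{lm}\oplus\xi_{l1}$ for all rows $l$ and columns $m$. With Bayes vulnerability, this is a simple game.

**Lemma 10 (Solutions give defenses).** If the test system has a solution, then some memoized strategy in the array game has $\mathbb V_\infty\le2^{-L}$. If the solution has finite support, this strategy is finite-state.

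Given $\eta,\gamma>0$, we always choose $L$ and then $M$ to be least with
$$2^{-L}\le\eta,\qquad Le^{-2\gamma^2M}\le\eta/2.\tag{1}$$

**Lemma 11 (Decoding).** Suppose the attacker guesses the side of each cell. Suppose that, for all of the defender's random choices outside a set of probability $\eta/2$, the events that these guesses are correct are conditionally independent and each has conditional probability at least $\frac12+\gamma$. Then he can guess the whole secret with probability at least $1-\eta$.

**Lemma 12 (Refutations give attacks).** Suppose the test system has a $K$-refutation, and let $\gamma=1/(4r(2rK+1))$. Then $v_{\rm fin}\ge1-\eta$ in the array game. If the scores are Borel, then also $v(\infty)\ge1-\eta$.

### 4.3 Testing arithmetic

An equation may fail by an arbitrarily small amount, but its refutation must have a bound $K$ known in advance. The next lemma achieves this because it ignores the size of the error.

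**Lemma 13 (Two shears).** Let $\Lambda$ be a totally ordered abelian group. On $\Lambda^2$ define $S_1(e_1,e_2)=(e_1+e_2,e_2)$ and $S_2(e_1,e_2)=(e_1,e_1+e_2)$. There are functions $\alpha_1,\alpha_2:\Lambda^2\to\{-1,0,1\}$ such that
$$\sum_{i=1}^2\big[\alpha_i(S_ie)-\alpha_i(e)\big]\ge\mathbf 1[e\ne0]\qquad\text{for all }e\in\Lambda^2.$$
For $\Lambda=\mathbb R$, they are Borel and invariant under positive scaling.

All variables introduced below range over $[0,1]$.

**Bits.** To make a variable $k$ a *bit*, add two coins $m,m'$ and the constraints
$$|m-m'|\le k\le\min(m+m',\,2-m-m').$$
If $m,m'\in\{0,1\}$, these say that $k=m\oplus m'$. If both coins are within $\theta$ of $\{0,1\}$, then $k$ is within $2\theta$ of $\{0,1\}$. Any random $k\in\{0,1\}$ can be supplied with fair coins, by drawing $m$ independently and putting $m'=m\oplus k$.

**Gadgets.** A *gadget* on variables $(a,b,c)$ has new pairs $U_i=(u_i,w_i)$ for $1\le i\le4$, and new bits $k,k'$. It has the constraints
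$$u_3=u_1+u_2-k,\qquad u_4=u_1+a-k'$$
and the three comparisons
$$(b,U_1,U_2)\equiv(b,U_3,U_2),\qquad(b,U_1,U_2)\equiv(b,U_1,U_3),\qquad(b,U_1)\equiv(b,U_4).\tag{2}$$

A *product gadget* has two further variables $z,z'$ and the constraints
$$w_3=w_1+w_2-z,\qquad w_4=w_1+c-z',\qquad\max(0,k+b-1)\le z\le\min(k,b),$$
with the same bounds on $z'$ in terms of $k'$. These bounds are the usual McCormick relaxation of $z=kb$. The interval contains $kb$, and its length gives
$$|z-kb|\le\min(k,1-k),\qquad|z'-k'b|\le\min(k',1-k').\tag{3}$$

A *power gadget* has instead the constraints
$$b\le w_i\quad(1\le i\le4),\qquad w_3(1-k+kb)=w_1w_2,\qquad w_4(1-k'+k'b)=w_1c.$$
We write the last two with auxiliary variables, linear equations and products.

**The system $\mathcal T(E)$.** Given an arithmetic system $E$, proceed in three steps.

1. Add a variable fixed to $1$, and the product $a=a\cdot1$ for every variable $a$.
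2. Replace every power by a power gadget.
3. Replace every product, including those just created, by a product gadget.

The remaining constraints are linear, and they define $P$.

**Lemma 14 (Correctness of the gadgets).** Let $\mathbb F$ be $\mathbb Q$ or $\mathbb R$, and let $E$ contain $h$ powers.

1. If $E$ has a solution in $\mathbb F$, then $P\neq\emptyset$ and $\mathcal T(E)$ has a solution, with finite support if $\mathbb F=\mathbb Q$.
2. If $E$ has no solution in $\mathbb F$ and $P\ne\emptyset$, then $\mathcal T(E)$ has a $2(9h+1)$-refutation, with Borel scores if $\mathbb F=\mathbb R$.

### 4.4 Testing for a random point of the sphere

Identify $\mathbb R^4$ with the quaternions. The system $\mathcal T_0$ has variables $a_i,c_i$ for $1\le i\le4$, product gadgets for $c_i=a_ia_i$, and the constraint $\sum_i(4c_i-4a_i+1)=1$. Writing $q=(2a_i-1)_{i\le4}$, it also has the comparisons
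$$q\equiv\omega_1q,\qquad q\equiv\omega_2q,\qquad\text{where }\omega_1=\frac{3+4\mathbf i}5,\quad\omega_2=\frac{3+4\mathbf j}5.$$

**Lemma 15 (The sphere needs memory).** The system $\mathcal T_0$ has a solution. Moreover, there is $\gamma>0$ such that the following holds in its basic game for all large even $n$. If the two halves of $(d_1,\dots,d_n)$ have mutual information at most $\frac1{100}\log n$, then the side can be guessed from the first $n$ outputs with probability at least $\frac12+\gamma$.

## 5 Repeated QIF-games vs. standard game theory models

In a repeated matrix game with average payoff, it is optimal to repeat an optimal mixed strategy independently, and this needs no memory. Memory is equally useless against a passive attacker when the defender's choices are visible. The utility is then an average over action sequences, so a deterministic sequence does at least as well. The failures in Section 3 are thus caused by hidden choice, which [1] identifies as the point where information departs from expected utility.

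The equation $a^2=\frac12$ shows the mechanism. By Lemma 14, its test system has both a solution and a refutation. If the scores were measurable, taking expectations in Definition 9 would give $0\ge1$. The refutation is therefore a paradox of Banach–Tarski type, and it cannot be used against the continuous solution. Against a countably supported defense, only countably many values of the scores matter, and it becomes an ordinary attack.

## 6 Conclusion and future work

When the defender's choices are independent of the secret and the play, a repeated QIF-game has a simple equilibrium: remember one random mixed strategy. That strategy may nevertheless be impossible to replace by any finite-memory defense, and no algorithm can tell when a replacement exists.

We have not determined whether $v(\infty)$ is computable. Our games are also large, and it would be useful to know the smallest number of secrets for which $v_{\rm fin}>v(\infty)$. Finally, our lower bounds do not cover defenders who read the secret or the outputs.

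## A Proofs

### Proof for Theorem 4

The probability measures on $\mathbb D\mathcal D$ form a weakly compact set. By (F2), both $W$ and $H$ are lower semicontinuous on it, so the minimum is attained.

Under $\sigma_\mu$, past and future actions are independent given $\delta$. Hence $\operatorname{mem}(\sigma_\mu)\le H(\mu)$. For every $\tau$, the law of $T_n$ given $(X,\delta)$ depends only on $\Phi_X(\delta)$. By (F1), $\mathbb V_\infty(\sigma_\mu,\tau)\le W(\mu)$.

It remains to take $\sigma$ with memory at most $B$ and find $\mu$ with $H(\mu)\le B$ and $W(\mu)\le\mathbb V_\infty(\sigma,\tau_u)$. For a block $J$ of consecutive runs, let $\delta_J$ be the empirical distribution of the defender's actions in $J$.

Fix $k$. For $j\le2k$, split the first $2^{2k}$ runs into blocks of length $2^j$, and let $E_j\in[0,1]$ be the average of $\mathbb E\|\delta_J\|_2^2$ over these blocks. By the parallelogram law, $E_j-E_{j+1}$ is the average of $\frac14\mathbb E\|\delta_J-\delta_{J'}\|_2^2$ over the pairs $J,J'$ that form a block of length $2^{j+1}$. Some $j\in[k,2k)$ has $E_j-E_{j+1}\le1/k$. Hence there are adjacent blocks $J_k,J_k'$, of length at least $2^k$, with
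$$\mathbb E\|\delta_{J_k}-\delta_{J'_k}\|_2^2\le4/k.$$

Along a subsequence, $(\delta_{J_k},\delta_{J_k'})$ converges in law to a pair of the form $(\delta,\delta)$. Let $\mu$ be the law of $\delta$. Since $I(\delta_{J_k};\delta_{J'_k})\le B$, fact (F2) gives $H(\mu)=I(\delta;\delta)\le B$.

Under $\tau_u$, let $Z_k(a,y)$ be $|\mathcal A|$ times the fraction of runs in $J_k$ with action $a$ and output $y$. Given $X$ and all the defender's actions, $Z_k$ is an average of independent bounded vectors, with mean $\Phi_X(\delta_{J_k})$. So along the subsequence, $(X,Z_k)$ converges in law to $(X,\Phi_X(\delta))$, with $\delta$ independent of $X$. By (F2) and (F1),
$$W(\mu)\le\liminf_k\mathbb V[X\mid Z_k]\le\mathbb V_\infty(\sigma,\tau_u).\qquad\blacksquare$$

### Proof for Lemma 10

A triangulation of $P$ by its vertices gives a Borel choice, for each $s\in P$, of a mixed strategy with barycenter $s$. Draw an independent copy of the solution for each cell, and memoize the product of the corresponding mixed strategies.

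The profile is then a function of the relative sides and of the pairs $(j,\varphi_x(s))$ of the cells. By the definition of a solution, each pair is independent of the side of its cell. Different cells are independent. Given all pairs and relative sides, the $L$ sides in the first column are therefore uniform.

No guess of the secret can succeed with probability above $2^{-L}$ from the profile. By (F1), none can from the outputs. If the solution has finite support, only finitely many strategies are memoized. $\blacksquare$

### Proof for Lemma 11

Adding the relative side to the guess for cell $(l,m)$ gives a vote for $\xi_{l1}$. The vote is correct exactly when the guess is. By Hoeffding's inequality, outside the exceptional set, the majority in a given row fails with probability at most $e^{-2\gamma^2M}$.

By (1), all sides are recovered with probability at least $1-\eta$. The tests appear in the output, and an extra bit, when there is one, equals the output bit of its cell. This determines the secret. $\blacksquare$

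### Proof for Lemma 12

Let $K'=2rK+1$, and give each coin the score $\psi_j(t)=K'\,\mathbf 1[t\notin\{0,1\}]$. For $s\in P$, let $\Delta(s)$ be the sum, over all tests, of the score of the display on side 1 minus its score on side 0. If all coins of $s$ lie in $\{0,1\}$, then $\Delta(s)\ge1$ by Definition 9. Otherwise $\Delta(s)\ge K'-2rK=1$.

Given $(j,\varphi_x(s))$, guess side 1 with probability $\frac12(1+\psi_j(\varphi_x(s))/K')$. For every fixed $s$, this is correct with probability
$$\frac12+\frac{\Delta(s)}{4rK'}\ge\frac12+\gamma.$$

In the array game, the profile $\Phi_X(\delta)$ determines the relative sides. It also determines the pair $(j,\varphi_x(s))$ of each cell, where $s$ is the barycenter of that cell's marginal of $\delta$. Given $\delta$, the secrets of the cells are independent. Apply the rule independently in each cell and decode as in Lemma 11. This gives $W(\mu)\ge1-\eta$ whenever the rule is measurable on the profiles that occur.

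If $H(\mu)<\infty$, only countably many profiles occur, so measurability is automatic. If the scores are Borel, it holds for every $\mu$. Theorem 4 gives both claims. $\blacksquare$

### Proof for Lemma 13

Write $|e_i|=\max(e_i,-e_i)$. Partition $\Lambda^2\setminus\{0\}$ into two sets:

- $Q_+$, where $e_1\ne0$, and $e_2$ is zero or has the same sign as $e_1$;
- $Q_-$, where $e_2\ne0$, and $e_1$ is zero or has the opposite sign to $e_2$.

The sets $S_1Q_+$ and $S_2Q_+$ lie in $Q_+$. They are disjoint, because $|e_1|>|e_2|$ on the first and $|e_1|\le|e_2|$ on the second. Likewise $S_1^{-1}Q_-$ and $S_2^{-1}Q_-$ lie in $Q_-$. They are disjoint, because $|e_1|\ge|e_2|$ on the first and $|e_1|<|e_2|$ on the second.

Put $\alpha_i=\mathbf 1_{S_iQ_+}-\mathbf 1_{Q_-}$. Then
$$\sum_i(\alpha_i\circ S_i-\alpha_i)=\Big(2\cdot\mathbf 1_{Q_+}-\sum_i\mathbf 1_{S_iQ_+}\Big)+\Big(2\cdot\mathbf 1_{Q_-}-\sum_i\mathbf 1_{S_i^{-1}Q_-}\Big)\ge\mathbf 1_{Q_+}+\mathbf 1_{Q_-}.$$
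For $\Lambda=\mathbb R$, all these sets are Borel cones. $\blacksquare$

### Proof for Lemma 14

**(1)** Fix a solution of $E$. We fill in the power gadgets and then the product gadgets, each conditionally on all values chosen earlier.

For a gadget on $(a,b,c)$, let $G=\mathbb R/\mathbb Z$ if $\mathbb F=\mathbb R$. If $\mathbb F=\mathbb Q$, let $G=\frac1N\mathbb Z/\mathbb Z$, where $N$ is the denominator of $a$ in lowest terms. Represent elements of $G$ in $[0,1)$. Draw $u_1,u_2$ independently and uniformly from $G$. Let $u_3,u_4$ be the fractional parts of $u_1+u_2$ and $u_1+a$, and let $k,k'$ be their integer parts.

In a product gadget, put $w_i=bu_i$, $z=kb$ and $z'=k'b$. In a power gadget, put $w_i=b^{u_i}$ if $b>0$, and $w_i=0$ if $b=0$. All constraints hold, including the products inside the power gadgets. Supply the bits with fair coins as in Section 4.3.

The pairs $(u_1,u_2)$, $(u_3,u_2)$ and $(u_1,u_3)$ are uniform on $G^2$, and $u_4$ is uniform on $G$. Each $w_i$ is the same function of $(b,u_i)$. Hence the comparisons (2) hold conditionally on the earlier values, and so unconditionally.

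Suppose $\mathbb F=\mathbb Q$. In a power gadget with $b>0$, both $b$ and $b^a$ are rational, so $b^{1/N}$ is rational by Bézout's identity. All values are therefore rational, and the groups $G$ for the product gadgets are well defined. Each step has finitely many outcomes, so the solution has finite support.

**(2)** For a product gadget with parameter $b$, let $\Lambda_b=\mathbb R^2/\mathbb F(1,b)$, and let $\operatorname{err}(u,w)$ be the class of $(u,w)$. For a power gadget with $b>0$, let $\Lambda_b=\mathbb R^2/\mathbb F(1,\ln b)$, and for $w>0$ let $\operatorname{err}(u,w)$ be the class of $(u,\ln w)$.

If $\mathbb F=\mathbb Q$, order each $\Lambda_b$ lexicographically with respect to an ordered basis over $\mathbb Q$. If $\mathbb F=\mathbb R$, identify it with $\mathbb R$, so that the errors are $w-bu$ and $\ln w-u\ln b$ respectively.

Take $\alpha_1,\alpha_2$ from Lemma 13 for $\Lambda_b$. Give the three comparisons (2) the scores
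$$2\alpha_1(\operatorname{err}U,\operatorname{err}U'),\qquad2\alpha_2(\operatorname{err}U,\operatorname{err}U'),\qquad\mathbf 1[\operatorname{err}U\ne0],$$
as functions of $(b,U,U')$ or $(b,U)$. Let a score be $0$ wherever an error in it is undefined. The scores are Borel if $\mathbb F=\mathbb R$.

Fix $s\in P$ with all coins in $\{0,1\}$, so that all bits lie in $\{0,1\}$. Let $\Gamma$ be the contribution of one gadget to the sum in Definition 9. We always have $\Gamma\ge-9$. Write $e_i=\operatorname{err}U_i$ and $e_*=\operatorname{err}(a,c)$. Whenever
$$e_3=e_1+e_2,\qquad e_4=e_1+e_*,\tag{4}$$
Lemma 13 gives
$$\Gamma\ \ge\ 2\cdot\mathbf 1[e_1\ne0]+\mathbf 1[e_4\ne0]-\mathbf 1[e_1\ne0]\ \ge\ \mathbf 1[e_*\ne0].\tag{5}$$

By (3), the relations (4) hold in every product gadget. There, $e_*=0$ means exactly that $a\in\mathbb F$ and $c=ab$. Multiply the scores of all product gadgets by $9h+1$. If some product gadget has $e_*\neq0$, the total is at least $(9h+1)-9h=1$.

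Otherwise all products hold. All variables of $E$ lie in $\mathbb F$, because of the products $a=a\cdot1$. A power gadget with $b=0$ contributes $0$. In a power gadget with $b>0$, all $w_i$ are positive, and
$$w_3b^k=w_1w_2,\qquad w_4b^{k'}=w_1c.$$
So $c>0$, and (4) and (5) hold. Every gadget thus contributes a nonnegative amount.

Since $E$ has no solution in $\mathbb F$, some power has $b>0$ and $c\ne b^a$. Its gadget has $e_*\ne0$, so the total is again at least $1$. $\blacksquare$

### Proof for Theorem 7

Construct $\mathcal T(E)$. If $P$ is empty, then $E$ has no real solution by Lemma 14(1). In that case, output a game with two equally likely secrets whose only channel is the identity.

Otherwise, compute the vertices of $P$ and output the array game with $K=2(9h+1)$, with $\gamma$ as in Lemma 12, and with $L,M$ as in (1). The upper bounds follow from Lemmas 14(1) and 10. The lower bounds follow from Lemmas 14(2) and 12.

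The numbers of coordinates, linear constraints and tests of $\mathcal T(E)$ are bounded in terms of the numbers of variables and constraints of $E$. So are $K$ and the number of vertices of $P$. Together with $\eta$, these bound $L$, $M$ and the size of the game. $\blacksquare$

### Proof for Corollary 8

By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there is an integer polynomial $Q(t,n_1,\dots,n_m)$ for which the following is undecidable: given a positive integer $t$, does $Q(t,\cdot)$ have a zero in positive integers?

Let $E_t$ have variables $a_i,b_i,q_i$ for $1\le i\le m$, the constraints
$$\big(b_i=0\ \text{ or }\ b_i^{a_i}=\tfrac12\big),\qquad\tfrac12-b_i\le q_i^2\le\tfrac12,$$
and the equation
$$(a_1\cdots a_m)^{1+\deg Q}\;Q(t,1/a_1,\dots,1/a_m)=0.$$
The left side is expanded as a polynomial in the $a_i$, and it has no constant term. With auxiliary variables for $\frac12$ and for the monomials, $E_t$ is an arithmetic system. Its numbers of variables and constraints do not depend on $t$. It always has the real solution $a_i=b_i=0$, $q_i=1/\sqrt2$.

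In a rational solution $q_i^2\ne\frac12$, so $b_i>0$ and $b_i^{a_i}=\frac12$. Hence $a_i>0$, and $b_i=2^{-1/a_i}$ is rational. By unique factorization, $1/a_i$ is a positive integer. These integers form a zero of $Q(t,\cdot)$.

Conversely, a zero $(n_i)$ gives the rational solution $a_i=1/n_i$, $b_i=2^{-n_i}$, with $q_i$ a rational slightly below $1/\sqrt2$.

Applying Theorem 7 to the systems $E_t$ gives the required games. An approximation of $v_{\rm fin}$ with error $\theta<\frac12$ would distinguish the two alternatives whenever $\eta<\frac12-\theta$. $\blacksquare$

### Proof for Lemma 15

For a solution, take $q$ uniform on the unit sphere and fill in the gadgets as in Lemma 14(1).

We use the following theorem of Bourgain and Gamburd [17, Theorem 1]. Suppose finitely many elements of $SU(2)$ have algebraic entries and generate a dense subgroup. Then, on the mean-zero functions in $L^2(SU(2))$, the operator that averages over left multiplication by these elements and their inverses has spectrum bounded above by a constant less than $1$.

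The group $SU(2)$ is the unit sphere of the quaternions. Neither $\omega_1$ nor $\omega_2$ is a root of unity. The closure of the group they generate therefore contains two distinct circle subgroups, and is all of $SU(2)$. Apply the theorem on every sphere centered at the origin and integrate over the radius. This gives a constant $C_0$ such that
$$\|F-\bar F\|_2^2\le C_0\sum_{i=1}^2\|F\circ\omega_i-F\|_2^2\qquad\text{for all }F\in L^2(\mathbb R^4),\tag{6}$$
where $\bar F$ is the average of $F$ over those spheres.

Suppose that a law of $(d_1,\dots,d_n)$ satisfies the information bound, but the side cannot be guessed with probability $\frac12+\gamma$. Then, for every test, the laws of the $n$ outputs on its two sides have total variation distance at most $2r\gamma$. Below, $\epsilon$ denotes any quantity bounded by $C\gamma+o(1)$. Here $C$ depends only on $\mathcal T_0$, and the $o(1)$ is uniform over the defender's laws.

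*Step 1: comparisons hold approximately.* Let $s\in P$ be the average of the vertices played in the first half, in the second half, or in all $n$ runs. Output frequencies estimate $\varphi_x(s)$ with expected error $O(n^{-1/2})$. Hence, for every $\psi$ that is bounded by $O(1)$ and $O(n^{0.3})$-Lipschitz,
$$|\mathbb E\psi(f_j(s))-\mathbb E\psi(g_j(s))|\le\epsilon.\tag{7}$$
The same holds between each coin of $s$ and a fair bit.

Take $\psi(t)=\min(1,n^{0.3}\operatorname{dist}(t,\{0,1\}))$. Except with probability $\epsilon$, all coins are then within $n^{-0.3}$ of $\{0,1\}$. In a gadget, put $e_i=w_i-bu_i$ and $e_*=c-ab$. By (3), on the same event,
$$e_3=e_1+e_2+O(n^{-0.3}),\qquad e_4=e_1+e_*+O(n^{-0.3}).\tag{8}$$

*Step 2: products hold approximately.* By Lemma 13, no probability measure on the circle of directions in $\mathbb R^2$ is invariant under both shears. Hence $\sum_i(\beta_i\circ S_i-\beta_i)$ is strictly positive for some continuous functions $\beta_1,\beta_2$ on that circle. Otherwise the Hahn–Banach theorem would separate the space of such sums from the open cone of positive functions, and produce an invariant probability measure. After scaling and approximation, we may take the $\beta_i$ smooth and the sum at least $1$.

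Let $\chi(e)$ be $0$ for $|e|\le n^{-0.2}$, be $1$ for $|e|\ge n^{-0.1}$, and be affine in $\log|e|$ in between. The functions $\chi\beta_i$ on $\mathbb R^2$ are bounded and $O(n^{0.2})$-Lipschitz. Also $\chi(S_ie)=\chi(e)+O(1/\log n)$ uniformly in $e$. Therefore
$$\sum_i\big[(\chi\beta_i)(S_ie)-(\chi\beta_i)(e)\big]\ge\chi(e)-o(1).$$

Take $e=(e_1,e_2)$. By (8), and by (7) for the first two comparisons in (2), the left side has expectation at most $\epsilon$. So $\mathbb E\chi(e_1,0)\le\mathbb E\chi(e_1,e_2)\le\epsilon$. The third comparison then gives $\mathbb E\chi(e_4,0)\le\epsilon$.

Except with probability $\epsilon$, both $e_1$ and $e_4$, and hence $e_*$, are $O(n^{-0.1})$ in all four gadgets. The linear constraint of $\mathcal T_0$ then gives
$$|q|^2=1+O(n^{-0.1}).\tag{9}$$

*Step 3: the two halves agree.* Let $q'$ and $q''$ be the values of $q$ for the two halves. Its value for all $n$ runs is $(q'+q'')/2$. Apply (9) to all three. Except with probability $\epsilon$,
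$$|q'-q''|^2=2|q'|^2+2|q''|^2-|q'+q''|^2=O(n^{-0.1}).$$
Put $\rho=n^{-0.04}$. Except with probability $\epsilon$, we have $|q'-q''|\le\rho$ and $|q'|\ge\frac12$.

*Step 4: small memory forces concentration.* Let
$$\Xi=\{z\in\mathbb R^4:\Pr(|q''-z|\le\rho)\ge\rho\}.$$
A subset of $\Xi$ with pairwise distances above $2\rho$ has at most $1/\rho$ points. So $\Xi$ is covered by at most $1/\rho$ closed balls of radius $2\rho$.

The event $\{|q'-q''|\le\rho,\ q'\notin\Xi\}$ has probability at most $\rho$ under the product of the two marginal laws. By data processing for relative entropy, its true probability is at most
$$\frac{I(q';q'')+1}{\log(1/\rho)}\le\frac14+o(1).$$
For small $\gamma$ and large $n$, Step 3 now gives $\Pr(q'\in\Xi,\ |q'|\ge\frac12)\ge\frac12$.

*Step 5: invariance forbids concentration.* Let $\zeta$ be independent and uniform in the ball of radius $\rho$, and let $p$ be the density of $q'+\zeta$. Then $\omega_iq'+\zeta$ has density $p\circ\omega_i^{-1}$. For measurable $\psi$ with $|\psi|\le1$, the function $z\mapsto\mathbb E\psi(z+\zeta)$ is $O(1/\rho)$-Lipschitz. So (7) gives $\|p\circ\omega_i-p\|_1\le\epsilon$.

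Put $F=\sqrt p$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$, inequality (6) gives $\|F-\bar F\|_2^2\le\epsilon$.

Let $R=\{z:|z|\ge\frac14,\ \operatorname{dist}(z,\Xi)\le\rho\}$. By Step 4, $\|F\mathbf 1_R\|_2^2\ge\frac12$. But $R$ is covered by $1/\rho$ balls of radius $3\rho$. It therefore occupies a fraction $O(\rho^{-1}\rho^3)$ of every sphere centered at the origin, and $\|\bar F\mathbf 1_R\|_2^2=O(\rho^2)$. Thus
$$\tfrac12\le2\|F-\bar F\|_2^2+2\|\bar F\mathbf 1_R\|_2^2\le\epsilon.$$
This is false for a small enough constant $\gamma$ and all large $n$. $\blacksquare$

### Proof for Theorem 5

**(1)** Draw $\delta$ from a measure $\mu^*$ attaining $v(\infty)$. Round it to a distribution with entries in $n^{-2}\mathbb Z$, at total variation distance at most $|\mathcal D|/n^2$, and memoize the result. This needs at most $(n^2+1)^{|\mathcal D|}$ states.

The first $n$ actions can be coupled with those of $\sigma_{\mu^*}$ so that they differ with probability at most $|\mathcal D|/n$. The claim follows from (F3) and Theorem 4.

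**(2)** Take the array game of $\mathcal T_0$, with $\gamma$ from Lemma 15 and $L,M$ as in (1). By Lemma 10, $v(\infty)\le\eta$. Put $\theta=\eta/(2LM)$ and $\kappa=\theta/200$. Since $\mathbb V_n$ is nondecreasing in $n$, it suffices to treat even $n$ and strategies with memory at most $\kappa\log(n+1)$.

Fix a cell. Let $\lambda$ be the law of its first $n$ actions, and let $\lambda_1,\lambda_2$ be the laws of the two halves. Their mutual information satisfies $I_\lambda\le\kappa\log(n+1)$. Let $\mathcal L$ be the compact convex set of probability laws $\lambda'$ with $\lambda'\le\lambda/\theta$.

The negative part of $\log\frac{\lambda}{\lambda_1\times\lambda_2}$ has $\lambda$-mean at most $1$, because $-u\log u\le1$ on $[0,1]$. Its positive part therefore has mean at most $I_\lambda+1$. For every $\lambda'\in\mathcal L$ and all large $n$, it follows that
$$I_{\lambda'}\le D(\lambda'\,\|\,\lambda_1\times\lambda_2)\le\log\frac1\theta+\frac{I_\lambda+1}{\theta}\le\frac{\log n}{100}.$$

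Lemma 15 thus applies to every law in $\mathcal L$. The probability of guessing the side is bilinear in the law and the randomized guessing rule. By the minimax theorem, one rule succeeds with probability at least $\frac12+\gamma$ against all of $\mathcal L$.

The action sequences on which this rule succeeds with probability below $\frac12+\gamma$ have $\lambda$-probability less than $\theta$. Otherwise, conditioning $\lambda$ on them would give a member of $\mathcal L$ that defeats the rule.

Use such a rule independently in each cell. The union of the exceptional events has probability at most $LM\theta=\eta/2$. Given all the defender's actions, the secrets and basic outputs of different cells are independent. Lemma 11 gives $\mathbb V_n(\sigma)\ge1-\eta$. $\blacksquare$
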